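# An Exact Two-Thirds Law for Sparse Switching Times Optimization with Two Modes or Generic Running Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:**
We determine the leading term of the optimal value of a switching times optimization problem as its switching costs tend to zero. The dynamics are smooth and nonlinear, with bounded trajectories. Equality boundary conditions are allowed under a linear independence constraint qualification. For every such problem with two modes, a switching cost $\sigma$ raises the optimal value above that of the convex relaxation by $\frac32\Lambda\sigma^{2/3}+o(\sigma^{2/3})$, and optimal schedules switch $(\Lambda+o(1))\sigma^{-1/3}$ times. The constant $\Lambda\ge0$ is an explicit integral of Lie brackets, minimized over the relaxed solutions. For any number of modes, the same holds for almost every time- and mode-dependent polynomial perturbation of the running costs. In that generic case the formula extends, in closed form, to non-uniform switching costs and dwell times. We assume no uniqueness, growth condition, finite switching structure, or commutativity. Two counterexamples show that the conclusions can fail for non-generic problems with three modes or with dwell times.

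**Keywords:**
Switching time optimization, switching cost, dwell time, integrality gap, singular arcs, genericity.

## 1 Introduction

Sparse switching times optimization starts from a long sequence of modes and charges a cost for every switching interval that does not vanish. De Marchi [7] formulated this problem for nonlinear dynamics with boundary conditions, non-uniform switching costs and dwell times, and gave an augmented Lagrangian method for computing its critical points. As observed there, such points may be optimal only in a weak sense. Methods that also revise the mode sequence continue to be developed [1]. In this paper we describe the *global* solutions when switching is cheap: what they cost, how often they switch, and where.

The optimal value is known to approach that of the convex relaxation as switching costs vanish [5]. The standard rounding estimates are of first order in the mesh size [14] or in the dwell time [16], which gives a gap $O(\sigma^{1/2})$ for a switching cost $\sigma$ and a free final state. Rates for total variation penalties are obtained in [4] under controllability assumptions, and higher-order approximations are available for special vector fields [15, 11]. These results are upper bounds. The closest exact results come from the theory of microstructure. Müller [13] and Alberti and Müller [3] found the two-thirds law and the local period for a functional that corresponds to the dynamics $\dot x=\pm1$ with a weighted quadratic cost.

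We prove an exact law for nonlinear systems. With a uniform switching cost $\sigma$ and no dwell time, the gap is

$$\tfrac32\Lambda\,\sigma^{2/3}+o(\sigma^{2/3}),\qquad \Lambda=\min_u\int_0^T\Big(\tfrac13\sum_{i<j}u_i^2u_j^2\;p^\top[f_i-f_j,[f_i,f_j]]\Big)^{1/3}dt .$$

Here $u$ ranges over the relaxed solutions and $p$ is the costate. Besides smoothness, boundedness and a constraint qualification, the only assumption is that, along relaxed solutions, at most two modes minimize the Hamiltonian at almost every time. Dwell times require one more almost-everywhere nondegeneracy condition (Theorem 2). The first assumption is void for two modes, and both hold for arbitrary dynamics with generic time- and mode-dependent running costs (Theorem 1). Relaxed solutions may be non-unique and may have infinitely many junctions. This matters because chattering extremals persist under perturbation [12].

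Without a growth condition, optimal schedules may approach a relaxed solution too slowly for an expansion around it to be useful. We therefore obtain the lower bound by expanding around the schedule itself and improving it in a direction given by its own costate. The expansion is a form of Goh's transformation [9, 2], with cubic terms as in Dmitruk's theory [8]. Theorem 1 is inspired by the generic absence of Goh trajectories, due to Chitour, Jean and Trélat [6].

## 2 Preliminaries and Notation

Smooth means $C^\infty$, and $\|\cdot\|_q$, $q\ge1$, is the $L^q$ norm. For a scalar $d$, $\|d\|_0$ is $0$ if $d=0$ and $1$ otherwise. The letter $C$ denotes constants that may change from line to line. We often use that the derivative of a Lipschitz function vanishes almost everywhere (a.e.) on its zero set.

The Lie bracket is $[f,g]:=Dg\,f-Df\,g$. Given vector fields $f_1,\dots,f_M$ and $\lambda=(x,p)$, let

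$$h_i:=p^\top f_i,\qquad h_{ij}:=p^\top[f_i,f_j],\qquad h_{kij}:=p^\top[f_k,[f_i,f_j]],\qquad H_i:=(f_i,\,-Df_i^\top p).$$

Along a solution of $\dot\lambda=\sum_ka_kH_k(\lambda)$, it holds that $\dot h_i=\sum_ka_kh_{ki}$ and $\dot h_{ij}=\sum_ka_kh_{kij}$. When a pair $i\ne j$ is understood, we write

$$\alpha:=h_{iij},\qquad \beta:=h_{jji},\qquad K=K_{ij}:=\alpha+\beta=p^\top[f_i-f_j,[f_i,f_j]].$$

## 3 Problem Reformulation

Let a Mayer cost $m$, boundary conditions $b$ with values in $\mathbb R^{n_b}$, and a final time $T>0$ be given. Each mode $i$ has weights $\sigma_i,\delta_i\ge0$ with $\sigma_i+\delta_i>0$. Let $i_1,\dots,i_N$ run cyclically through the $M$ modes. For a small parameter $\ell>0$, the problem of [7] is to

$$\begin{aligned}\text{find}\quad&x\in W^{1,\infty}([0,T],\mathbb R^{n_x}),\ d\in\mathbb R^N\\ \text{minimizing}\quad&m(x(0),x(T))+\ell^3\textstyle\sum_k\sigma_{i_k}\|d_k\|_0\\ \text{such that}\quad&\dot x=f_{i_k}(x)\ \text{ on the $k$-th interval, of length }d_k\\ &b(x(0),x(T))=0\\ &d_k\in\{0\}\cup[\ell\delta_{i_k},\infty),\quad \mathbf 1^\top d=T.\end{aligned}\tag{P1}$$

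Its optimal value is denoted by $V(\ell)$. With this scaling, switching costs and dwell times act at the same order. We take the sequence long enough, namely $N=N(\ell)$ with $\ell N\to\infty$.

### 3.1 Relaxation

The relaxed problem, with value $V_0$, is to

$$\begin{aligned}\text{find}\quad&x(0),\ u\in L^\infty([0,T],\mathbb R_+^M)\\ \text{minimizing}\quad&J(u):=m(x(0),x(T))\\ \text{such that}\quad&\dot x=\textstyle\sum_iu_if_i(x),\quad\mathbf 1^\top u=1\\ &B(u):=b(x(0),x(T))=0.\end{aligned}\tag{P2}$$

A *process* is a pair $(x(0),u)$ with $u\ge0$ and $\mathbf 1^\top u=1$. We denote it by $u$ and call it *feasible* if $B(u)=0$. Processes converge if their initial states converge and the primitives of their controls converge uniformly. Trajectories then converge uniformly, and processes with bounded initial states form a relatively compact set.

A *schedule* is a process whose control is piecewise constant and uses one mode at a time. Its maximal intervals of constancy are its *phases*. A feasible point of (P1) defines a schedule, and merging adjacent intervals of the same mode does not increase its cost. Conversely, a schedule with $O(1/\ell)$ phases fits into the cyclic sequence for small $\ell$. We may therefore work with schedules.

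A *path* is a measurable map $a:[0,S]\to[0,2]^M$, $S\le2T$, together with an initial state. It drives the system $\dot x=\sum_ia_if_i(x)$, and its *mass* is $\int\mathbf 1^\top a$. A path of mass $T$, reparametrized by elapsed mass, is a process with the same endpoints, and we identify the two.

Given a small $\xi\in\mathbb R^{n_x}$ and a small smooth $\theta:[0,T]\to\mathbb R^M$, the *stretching* of a process $u$ is the path $((1+\theta_i)u_i)_i$ started from $x(0)+\xi$. The stretching of a schedule has the same phases, with modified lengths. The following assumptions stand throughout:

(A₁). $f_i$, $m$, $b$ are smooth, (P2) is feasible, and all relaxed trajectories whose initial state is allowed by $b$ remain in a fixed compact set on $[0,T]$;

(A₂). at every solution of (P2), the map from $(\xi,\theta)$ to $B$ and the mass of the stretching has a surjective derivative at $0$ (LICQ).

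For a schedule, (A₂) is the usual LICQ with respect to the initial state and the nonzero switching intervals. It holds automatically if $b$ only fixes $x(0)$.

By (A₁), relaxed solutions exist, and we may cut off the $f_i$ outside a large ball. By (A₂), each relaxed solution has a unique multiplier $y$ such that $J+y^\top B$, plus some multiple of the mass, is stationary under stretching. Its *costate* is defined by $\dot\lambda=\sum_ku_kH_k(\lambda)$ and $p(T)=\nabla_{x(T)}(m+y^\top b)$.

### 3.2 Variations

Consider two paths $a$ and $a+\dot e$ of mass $T$ with the same initial state, where $e(0)=e(S)=0$. Given a smooth function $\varphi$, let $\lambda$ be the state and costate of $a$ with $p(S)=\nabla\varphi(x(S))$. Evaluating all coefficients along $\lambda$, define

$$\mathcal Q:=-\int_0^S\sum_{i,k}e_i\Big(a_k+\frac{\dot e_k}2\Big)h_{ki}-\int_0^S\sum_{i,j,k}e_ie_j\Big(\frac{a_k}2+\frac{\dot e_k}3\Big)h_{jki},\tag{1}$$

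$$r:=\|e\|_2^2+\sup_s\Big|\int_0^s\sum_{j,k}a_ke_j[H_j,H_k]\Big|+\sup_s\Big|\int_0^s\sum_{j,k}\dot e_ke_j\,DH_kH_j\Big|.$$

Notice that $r\le C\|e\|_1$. Integration by parts shows that the part of $\mathcal Q$ that is linear in $e$ equals $\int\sum_ih_i\dot e_i$.

**Lemma 1.** *The final states of the two paths differ by $O(r)$. Passing from $a$ to $a+\dot e$ changes $\varphi(x(S))$ by $\mathcal Q+O(r\|e\|_1+\|e\|_3^3)$. The constants are uniform for bounded initial states and for $\varphi$ bounded in $C^2$.*

*Proof.* Let $\lambda^\vartheta$ be the state and costate of $a+\vartheta\dot e$, for $\vartheta\in[0,1]$. Put $\zeta:=\lambda^\vartheta-\lambda-\vartheta\sum_je_jH_j(\lambda)$. Then

$$\begin{aligned}\dot\zeta&=\sum_k(a_k+\vartheta\dot e_k)\big(H_k(\lambda^\vartheta)-H_k(\lambda)\big)-\vartheta\sum_{j,k}a_ke_j\,DH_jH_k\\&=\vartheta\sum_{j,k}a_ke_j[H_j,H_k]+\vartheta^2\sum_{j,k}\dot e_ke_j\,DH_kH_j+O(|\zeta|+|e|^2).\end{aligned}$$

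The equation for the state component of $\zeta$ does not involve the costate component, and its initial value is zero. Gronwall's lemma bounds this component by $Cr$, which proves the first claim. The costate component is then $O(r)$ at $S$, and Gronwall's lemma, applied backward, gives $\|\zeta\|_\infty\le Cr$.

The derivative of $\varphi(x^\vartheta(S))$ with respect to $\vartheta$ is

$$\int\sum_i\dot e_i\,h_i(\lambda^\vartheta)=-\int\sum_{i,k}e_i(a_k+\vartheta\dot e_k)\,h_{ki}(\lambda^\vartheta).$$

Substitute $h_{ki}(\lambda^\vartheta)=h_{ki}+\vartheta\sum_je_jh_{jki}+O(r+|e|^2)$ and integrate over $\vartheta$. □

**Lemma 2.** *On a neighborhood of a relaxed solution $u$ there is a continuous map $y(\cdot)$, equal to the multiplier at $u$, with the following properties.*

*(i) Every process $u'$ in the neighborhood has a feasible stretching of mass $T$, with $|\xi|+\|\theta\|_\infty\le C|B(u')|$ and cost $J(u')+y(u')^\top B(u')+O(|B(u')|^2)$.*

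*(ii) If $a$ and $a+\dot e$ lie in the neighborhood and $a$ is feasible, this stretching of $a+\dot e$ has cost*

$$J(a)+\mathcal Q+O(r\|e\|_1+\|e\|_3^3),\tag{2}$$

*where $\varphi=(m+y(a)^\top b)(x(0),\cdot)$. In particular, (2) is at least $V_0$.*

*Proof.* Restrict $\eta=(\xi,\theta)$ to a space of dimension $n_b+1$ on which the derivative in (A₂) is invertible. For the stretching of $u'$ by $\eta$, let $\hat J(u',\eta)$ be its cost and $\Psi(u',\eta):=(B,\text{mass}-T)$.

These functions and their derivatives in $\eta$ are smooth functions of $\eta$ and of the endpoints of an extended system driven by $u'$. The extension adds a clock, the mass, and the variational equations. Hence they are continuous in $(u',\eta)$ and locally bounded. The inverse function theorem, applied uniformly in $u'$, gives a zero of $\Psi(u',\cdot)$ of the form

$$\eta=-\Psi_\eta(u',0)^{-1}(B(u'),0)+O(|B(u')|^2).$$

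This proves (i), with $y(u')^\top v:=-\hat J_\eta(u',0)\Psi_\eta(u',0)^{-1}(v,0)$.

For (ii), Lemma 1 gives $|B(a+\dot e)|\le Cr$. Applied to the extended system, it gives $|y(a+\dot e)-y(a)|\le C\|e\|_1$. Now (2) follows from (i) and Lemma 1. □

From now on, the costate of a feasible process $u'$ near $u$ is computed with $y(u')$.

**Note 1.** Suppose that a process $u'$ uses only the modes $i,j$ on an interval $I$. A *transfer* on $I$ is a Lipschitz function $w$ that vanishes at the ends of $I$ and satisfies $-u'_j\le\dot w\le u'_i$. It defines the variation $e_j=-e_i=w$. By skew-symmetry of the bracket, its contribution to $\mathcal Q$ is exactly

$$\int_I\Big(-w\,h_{ij}+\tfrac12Kw^2\Big)dt.\tag{3}$$

If $w/\ell\rightharpoonup0$ in $L^2(I)$, its contribution to $r$ is $o(\ell)$ and $\|w\|_3^3=o(\ell^2)$. Indeed, $w$ is 1-Lipschitz, so $\|w\|_\infty^3\le C\|w\|_2^2=O(\ell^2)$. The first integrand in $r$ is $w$ times a uniformly Lipschitz function, so its primitive is uniformly $o(\ell)$. The second is $w\dot w$ times such a function, so its primitive is $O(\|w\|_\infty^2)$.

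## 4 Relaxed Solutions

### 4.1 Necessary Conditions

Fix a relaxed solution $u$, and let $S_i$ be the support of the measure $u_i\,dt$. Call mode $i$ *minimizing* at $t$ if $h_i(t)=\min_kh_k(t)=:\bar h(t)$. Lemma 2(i), applied to convex variations of $u$, gives the minimum principle: mode $i$ is minimizing on $S_i$. The function $\bar h$ is constant, since its derivative is a.e. equal to $\sum_iu_i\dot h_i=\sum_{i,k}u_iu_kh_{ki}=0$.

The first lemma is a quantitative form of Goh's condition [9].

**Lemma 3.** *Let $t_1<t_2<t_3<t_4$, with $t_1,t_3\in S_i$ and $t_2,t_4\in S_k$, $i\neq k$. Then $|h_{ik}(t_1)|\le C(t_4-t_1)$. In particular, $h_{ik}=0$ a.e. on $\{u_iu_k>0\}$.*

*Proof.* Let $\tau:=t_4-t_1$, and choose disjoint intervals $U_1,\dots,U_4$ of length at most $\tau$ around the four points. Let $\dot e_i$ be a multiple of $u_i$ on each of $U_1,U_3$, with integrals $\mu$ and $-\mu$. Let $\dot e_k$ be a multiple of $u_k$ on each of $U_2,U_4$, with integrals $\pm\mu$ and $\mp\mu$. Set $\dot e=0$ otherwise. For small $\mu>0$, $u+\dot e$ is a path near $u$.

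The linear part of $\mathcal Q$ is $\bar h\int\mathbf 1^\top\dot e=0$. Since $h_{ik}$ is Lipschitz,

$$-\tfrac12\int(e_i\dot e_kh_{ki}+e_k\dot e_ih_{ik})=\pm\mu^2h_{ik}(t_1)+O(\mu^2\tau).$$

The other terms of $\mathcal Q$ and the remainder in (2) are $O(\mu^2\tau)$. Optimality, with both signs, gives the bound. For the last claim, almost every point of $\{u_iu_k>0\}$ is an accumulation point of $S_i\cap S_k$. □

Let us consider two further assumptions:

(A₃). along every relaxed solution, at most two modes are minimizing at almost every time;

(A₄). along every relaxed solution, $\alpha\beta\ne0$ at almost every time at which exactly two modes $i,j$ are minimizing.

Assumption (A₃) is void if $M=2$, and (A₄) is needed only if $\delta\ne0$. On the set where the minimizing modes are exactly $i,j$, differentiating $h_i=h_j$ twice gives, a.e.,

$$h_{ij}=0,\qquad \dot h_{ij}=\alpha u_i-\beta u_j=0,\qquad\text{hence}\qquad\alpha=Ku_j,\quad\beta=Ku_i.\tag{4}$$

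Define $\kappa:=\sum_{i<j}K_{ij}u_i^2u_j^2$. Under (A₃), at most one term is nonzero at almost every time.

Suppose that $u$ uses only the modes $i,j$ on a compact interval $I$, and let $P>0$. Divide $I$ into $\lfloor|I|/(P\ell)\rfloor$ equal cells. The *pulse train of period $P$* uses mode $i$, except for one pulse of mode $j$ in each cell. The pulse has the same mass and barycenter as $u_j\,dt$ on that cell, and it fits into the cell because $0\le u_j\le1$.

The corresponding transfer $w$ vanishes at the ends of each cell and has mean zero on it. Moreover, $|w|$ is bounded by the smaller of the masses of the two modes in the cell. Thus $w/\ell\rightharpoonup0$.

**Lemma 4.** *For the pulse train, (3) equals $\ell^2\frac{P^2}{24}\int_I\kappa+o(\ell^2)$. Under (A₃), $\kappa\ge0$ a.e.*

*Proof.* Let $t$ be a Lebesgue point of $u$, and rescale the cell containing $t$ to unit length. Then $w/\ell$ converges uniformly to a sawtooth with extreme values $\pm Pu_i(t)u_j(t)/2$. Hence the cell average of $Kw^2/(2\ell^2)$ tends to $\kappa(t)P^2/24$.

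Since $w$ has mean zero, the cell average of $wh_{ij}/\ell^2$ equals that of $(w/\ell)(h_{ij}-h_{ij}(t))/\ell$, which is bounded. It tends to zero for a.e. $t$, because either $u_i(t)u_j(t)=0$, or $\dot h_{ij}(t)=0$ by the differentiation that gave (4). Dominated convergence proves the first claim.

By (2) and Note 1, it follows that $\int_I\kappa\ge0$. Under (A₃), almost every time has a neighborhood on which at most two modes are used, so $\kappa\ge0$ a.e. □

The last inequality is Kelley's condition [10]. Call *singular arc* an open interval on which the minimizing modes are exactly some pair $i,j$, and $\alpha,\beta>0$. On such an arc, $h_{ij}=0$ and $(u_i,u_j)=(\beta,\alpha)/K$ is continuous and positive. Let $\Sigma$ be the union of the singular arcs.

For a process $u'$ that uses only $i,j$ on $I=[t_-,t_+]$, put

$$g_+(t):=\min\Big\{\int_{t_-}^tu'_i,\ \int_t^{t_+}u'_j\Big\},\qquad g_-(t):=-\min\Big\{\int_{t_-}^tu'_j,\ \int_t^{t_+}u'_i\Big\}.$$

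Let $\operatorname{clip}v$ be the pointwise projection of a function $v$ onto $[g_-,g_+]$. Both $g_+$ and $g_-$ are transfers. Hence $\operatorname{clip}v$ is a transfer whenever $-u'_j\le\dot v\le u'_i$. Also, $v\operatorname{clip}v\ge(\operatorname{clip}v)^2$.

**Lemma 5.** *(i) Suppose that $\alpha,\beta>0$ on $I$ along $u$. Every feasible process $u'$ sufficiently near $u$ that uses only $i,j$ on $I$ satisfies*

$$\int_I(\operatorname{clip}h'_{ij})^2\le C\,(J(u')-V_0),$$

*where $h'_{ij}$ is evaluated along $u'$.*

*(ii) Under (A₃), $\{\kappa>0\}=\Sigma$ up to a null set. If (A₄) also holds, almost every time outside $\Sigma$ has a single minimizing mode.*

*Proof.* (i) The derivative of $h'_{ij}$ is $\alpha'u'_i-\beta'u'_j$, with $\alpha',\beta'$ positive and bounded. Thus, for a small fixed $\vartheta>0$, $w:=\vartheta\operatorname{clip}h'_{ij}$ is a transfer that keeps the process near $u$. By (2) and (3),

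$$V_0-J(u')\le-\int_Iwh'_{ij}+C\|w\|_2^2\le-(1/\vartheta-C)\|w\|_2^2.$$

Here $C$ does not depend on $\vartheta$, so it suffices to take $\vartheta<1/C$.

(ii) Clearly $\kappa>0$ on $\Sigma$. Let $t\in(0,T)$ be a Lebesgue point of $u$ with $\kappa(t)>0$, at which exactly $i,j$ are minimizing and (4) holds. On a small interval $I$ around $t$, no other mode is minimizing and $\alpha,\beta>0$. Part (i) with $u'=u$ gives $\operatorname{clip}h_{ij}=0$. Since $g_-(t)<0<g_+(t)$, we obtain $h_{ij}=0$ near $t$. Therefore $h_i=h_j$ near $t$, and $t\in\Sigma$.

Finally, (4) and $\alpha\beta\ne0$ imply $\kappa\ne0$, and hence $\kappa>0$ by Lemma 4. □

### 4.2 Generic Problems

Consider smooth dynamics $\dot z=F_i(t,z)$, $z\in\mathbb R^n$, with smooth running costs $L_i(t,z)$, and with a Mayer term and boundary conditions depending on $z(0),z(T)$. Adding time and accumulated cost to the state, both starting from zero, gives a problem of the form (P1).

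**Theorem 1** (Genericity)**.** *Fix $F_i$ and $L_i$. For Lebesgue-almost every tuple $\Pi=(\Pi_1,\dots,\Pi_M)$ of polynomials in $(t,z)$ of degree at most $2n+4$, the following holds. With running costs $L_i+\Pi_i$, Assumptions* (A₃) *and* (A₄) *are satisfied for every final time, Mayer term and boundary conditions that satisfy* (A₁)–(A₂).

*Proof.* Put $Y_i:=(1,F_i)$. The costate of the accumulated cost equals $1$, so we may regard $h_i=p^\top Y_i+L_i+\Pi_i$ as a function of $\lambda\in\mathbb R^{2n+2}$. Letting vector fields act as derivations, write

$$\{p^\top Y+L,\ p^\top Y'+L'\}:=p^\top[Y,Y']+YL'-Y'L.\tag{5}$$

On functions of this form, the derivative along $H_i$ is $\{h_i,\cdot\}$.

*Step 1: reduction to smooth controls.* Fix $\Pi$ and a relaxed solution. Let $\mathcal R$ be the ring generated over $\mathbb Q$ by the $h_i$, the components of the $Y_i$, and all their iterated derivatives along $H_1,\dots,H_M$. This ring is countable. Hence, for a.e. $t$, with $\lambda_0:=\lambda(t)$ and $\mathcal I:=\{\phi\in\mathcal R:\phi(\lambda_0)=0\}$,

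$$\sum_iu_i(t)\,(H_i\phi)(\lambda_0)=0\qquad\text{for all }\phi\in\mathcal I.$$

Number the modes so that those with $u_i(t)>0$ are $1,\dots,s$. Together with $\sum_{i\le s}u_i(t)=1$, these equations form a linear system in $s$ unknowns over the field generated by the values of $\mathcal R$ at $\lambda_0$. It has a real solution, so it has a solution in that field.

Clearing denominators gives $c_1,\dots,c_s\in\mathcal R$ such that $c:=\sum c_i$ does not vanish at $\lambda_0$ and the vector field $Z:=\sum c_iH_i$ maps $\mathcal I$ into $\mathcal I$. Consequently, every $\phi\in\mathcal I$ vanishes to infinite order along the integral curve of $Z/c$ through $\lambda_0$. This curve is driven by the smooth control $v_i=c_i/c$, $i\le s$, whose components sum to one but may be negative.

*Step 2: degenerate cases.* Put $g_i:=Y_i-Y_1$. The functions $h_i-h_1$, $2\le i\le s$, belong to $\mathcal I$. Up to renumbering, consider the following cases, with all functions evaluated at $\lambda_0$.

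- (a) A mode $k>s$ is minimizing. Then $\phi_*:=h_k-h_1\in\mathcal I$.
- (b) $s\ge3$ and $g_2\ne0$. Then $\phi_*:=\{h_2-h_1,h_3-h_1\}\in\mathcal I$, by Lemma 3.
- (c) $s=2$, $g_2\ne0$ and $K_{12}=0$. Then $\phi_*:=K_{12}\in\mathcal I$.
- (d) $s\ge2$ and $g_2=\dots=g_s=0$.

If none of these occurs, the minimizing modes are exactly the modes in use, and $s\le2$. If $s=2$, then $K_{12}\ne0$, so $\alpha\beta\ne0$ by (4). It therefore suffices to show that each case can occur only for a null set of $\Pi$.

*Step 3: counting conditions.* Let $k_0:=2n+2$. In cases (a)–(c), the derivatives of orders $0,\dots,k_0$ of $s$ functions vanish along the curve of Step 1. Each derivative is a combination of iterated brackets (5), with coefficients polynomial in $v(0),\dots,v^{(k_0-1)}(0)$. We thus have $s(k_0+1)$ equations that are affine in $\Pi$. They depend smoothly on $\lambda_0$ and the derivatives of $v$, that is, on $k_0+(s-1)k_0=sk_0$ parameters.

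We claim that their linear parts are independent. Restrict them to increments $\Pi'$ with $\sum_iv_i(0)\Pi'_i=0$, which leaves the differences $\Delta_i:=\Pi'_i-\Pi'_1$ arbitrary. Put $Y:=\sum_iv_i(0)Y_i$. By (5), the terms of highest differential order in the $l$-th derivatives are $Y^l\Delta_i$ for $h_i-h_1$. For $\phi_*$, in the three cases, they are

$$Y^l\Delta_k,\qquad Y^l(g_2\Delta_3-g_3\Delta_2),\qquad -Y^lg_2Y\Delta_2 .$$

The time component of $Y$ is $1$ and that of $g_2$ is $0$. Hence $Y\ne0$, and $Y,g_2$ are linearly independent in (b) and (c). The leading terms of each fixed order are therefore independent. All orders are at most $k_0+2=2n+4$, which proves the claim.

The solutions, as pairs of parameters and $\Pi$, thus form a manifold of smaller dimension than the space of $\Pi$. Its projection onto that space is a null set.

In case (d), the $g_i$, $i\le s$, vanish to infinite order along the curve. Its $(t,z)$ component then has the Taylor series of an integral curve of $Y_1$. From $h_2-h_1\in\mathcal I$ we obtain $Y_1^l(L_2+\Pi_2-L_1-\Pi_1)=0$ at the base point, for $l=0,\dots,k_0$. These are $k_0+1$ independent affine equations with $n+1$ parameters, and the same argument applies. □

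## 5 Asymptotically Optimal Schedules

In this section we assume (A₁)–(A₃), and also (A₄) if $\delta\ne0$. On a singular arc of a relaxed solution $u$, with modes $i,j$, put $\sigma_{ij}:=\sigma_i+\sigma_j$ and

$$P^\star:=\max\Big\{\Big(\frac{12\,\sigma_{ij}}{\kappa}\Big)^{1/3},\ \frac{\delta_i}{u_i},\ \frac{\delta_j}{u_j}\Big\},\qquad W:=\frac{\kappa\,(P^\star)^2}{24}+\frac{\sigma_{ij}}{P^\star}.\tag{6}$$

Thus $P^\star$ is the unique minimizer of $\kappa P^2/24+\sigma_{ij}/P$ among the periods that respect both dwell times. The function $W$ is bounded. Set $W:=0$ outside $\Sigma$, and define

$$\mathcal E(u):=\int_0^TW\,dt.$$

### 5.1 Construction

Pulse trains will cover most of $[0,T]$. The rest is short, but it may contain infinitely many junctions between any number of modes. The next lemma rounds it at a price proportional to its length.

**Lemma 6.** *Let $I$ be a compact interval. For all small $q>0$, $u$ can be replaced on $I$ by a schedule whose phases last at least $q$. The replacement is a variation $e$, on a parameter interval of length $2|I|$, that vanishes at the ends, satisfies $|e_i|\le2q$, and contributes at most $Cq^2|I|$ to $\mathcal Q$. The constant $C$ does not depend on $I$.*

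*Proof.* Cut $I$ at the first and last point of each nonempty $S_i\cap I$. This gives at most $2M+1$ pieces. Suppose that modes $i\ne k$ both have positive mass in one piece. Up to exchanging $i$ and $k$, its interior contains points $t_2<t_3$ of $S_k$ and $S_i$, respectively. Lemma 3 applies with $t_1=\min(S_i\cap I)$ and $t_4=\max(S_k\cap I)$, so

$$\sup_I|h_{ik}|\le C|I|.\tag{7}$$

On each piece, divide the mass of every mode $i$ in use into equal quanta $q_i\in[q,2q]$. Let the path $a$ follow $u$ while the new path $a+\dot e$ rests. As soon as $u$ completes a quantum of mode $i$, let $a$ rest while the new path runs mode $i$ for a time $q_i$. Simultaneous completions are handled one after the other. Then $-q_i\le e_i\le0$, and $e$ vanishes at the ends of the piece.

Completion times of mode $i$ belong to $S_i$. Hence the linear part of $\mathcal Q$ is $\bar h\int\mathbf 1^\top\dot e=0$. The second integral in (1) is $O(q^2|I|)$. It remains to bound $\int e_i\dot e_kh_{ki}$ for two modes $i\ne k$ in use.

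Divide the parameter interval at the ends of the runs of mode $k$. After the last run, $\dot e_k=0$. On every other part, $\int\dot e_k=0$ and $\int|\dot e_k|\le4q$. Such a part corresponds to a closed time interval $A$ of positive length whose right end lies in $S_k$. Call $A$ *mixed* if it meets $S_i$. If it does not, $e_i$ is constant on that part. The contribution of the part is at most $4q$ times the oscillation of $e_ih_{ki}$. This is at most $Cq^2|A|$, plus $8q^2\sup_A|h_{ki}|$ if $A$ is mixed.

Among seven consecutive mixed intervals, the first, third, fifth and seventh are disjoint and supply the four points of Lemma 3. If there are at least seven mixed intervals, arrange them in consecutive groups of 7 to 13. On the convex hull of each group, $|h_{ki}|$ is at most $C$ times the length of that hull. Therefore

$$\sum_{A\text{ mixed}}\sup_A|h_{ki}|\le C|I|.$$

If there are fewer than seven, the same bound follows from (7). □

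**Lemma 7.** *Every relaxed solution $u$ satisfies $\limsup_{\ell\to0}(V(\ell)-V_0)/\ell^2\le\mathcal E(u)$.*

*Proof.* Fix $R>1$. Almost every time $t$ is of one of three kinds.

1. A single mode is minimizing. Then $u$ is constant near $t$, and we put $W_R(t):=0$.
2. The time $t$ belongs to $\Sigma$. Define $P_R(t)$ as in (6), with the first entry truncated at $R$ and the other two multiplied by $1+1/R$.
3. Exactly two modes are minimizing, and $\kappa(t)=0$. Put $P_R(t):=R$. By Lemma 5, these times can have positive measure only if $\delta=0$.

For the last two kinds, put $W_R:=\kappa P_R^2/24+\sigma_{ij}/P_R$. Then $W_R\to W$ boundedly as $R\to\infty$.

Let $\varepsilon>0$. By Vitali's covering theorem, all of $[0,T]$ except a set of measure at most $\varepsilon$ is covered by finitely many disjoint small compact intervals $I$, centered at Lebesgue points $t$ of $\kappa$ and $W_R$. For the first kind, we require that $u$ be constant on $I$, and we leave it unchanged. For the other kinds, we require that only the two minimizing modes be used on $I$, and that

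$$\int_I\Big(\frac{\kappa\,P_R(t)^2}{24}+\frac{\sigma_{ij}}{P_R(t)}\Big)\le\int_IW_R+\varepsilon|I|.$$

On these intervals we use the pulse train of period $P_R(t)$. It has at most $|I|/(P_R(t)\ell)+1$ phases of each mode.

For the second kind, choose $I$ inside the singular arc and so small that $u$ is nearly constant on it. The phases then have lengths $(P_R(t)u_i+o(1))\ell$ and $(P_R(t)u_j+o(1))\ell$, and respect the dwell times with a fixed relative margin. The only exceptions are the first and last phase. We remove them by moving the first and last pulse to the ends of $I$. Since $h_{ij}=0$ on $I$, this changes (3) by $O(\ell^3)$. All the transfers satisfy $|w|\le C_R\ell$, with $C_R$ independent of $\varepsilon$.

On the finitely many remaining intervals, apply Lemma 6 with $q=(1+\max_i\delta_i)\ell$. These intervals contribute at most $C\varepsilon\ell^2$ to $\mathcal Q$ and to the switching cost, and at most $C\varepsilon\ell$ to $r$. By Note 1, the whole variation satisfies

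$$r\|e\|_1+\|e\|_3^3\le C_R\,\varepsilon\ell^2+o(\ell^2).$$

Lemma 2 restores the boundary conditions by multiplying the phase lengths by $1+O(\ell)$. This preserves the dwell-time constraints and the switching cost. By (2) and Lemma 4, the upper limit in the statement is at most $\int W_R+C_R\varepsilon$. Let $\varepsilon\to0$ and then $R\to\infty$. □

### 5.2 Convergence Analysis

To a schedule we associate its *switching measure*, which has mass $\ell\sigma_i$ at the start of each phase of mode $i$. The switching cost is $\ell^2$ times the total mass.

**Lemma 8.** *Let $u^n$ be schedules that are feasible for* (P1) *with $\ell=\ell_n\to0$, and let $J(u^n)\le V_0+O(\ell^2)$. Suppose that $u^n\to u$ and that the switching measures converge weakly to $\nu$. Let $\nu'$ be the density of the absolutely continuous part of $\nu$. Then $u$ is a relaxed solution, and*

$$\liminf_{n\to\infty}\frac{J(u^n)-V_0}{\ell^2}\ge\int_\Sigma\frac{\kappa\hat P^2}{24},\qquad\hat P:=\max\Big\{\frac{\sigma_{ij}}{\nu'},\ \frac{\delta_i}{u_i},\ \frac{\delta_j}{u_j}\Big\},$$

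*where the first entry is read as $0$ if $\sigma_{ij}=0$.*

*Proof.* By continuity, $u$ is a relaxed solution. Pass to a subsequence that attains the lower limit. It suffices to prove the bound with $\Sigma$ replaced by finitely many disjoint compact intervals $I$, each inside a singular arc. Enlarge each of them twice, $I\Subset I'\Subset I''$, keeping the compact intervals $I''$ disjoint and inside their arcs.

*Step 1: removing the other modes.* On each $I''$, replace every mode other than $i,j$ by whichever of $i,j$ was used last in $I''$, or by $i$ if neither was. The total length $\mu_n$ of the modified set tends to zero, since $u$ does not use those modes there.

On $I''$, the functions $h_k$, $k\notin\{i,j\}$, exceed $h_i=h_j$ by a fixed amount. States and costates converge uniformly along the segment between the old and the new control. Hence $J+y(u)^\top B$ decreases by at least $c\mu_n$ for some $c>0$, while $B$ changes by $O(\mu_n)$. By Lemma 2(i), restoring feasibility leaves the cost at most $J(u^n)-c\mu_n+o(\mu_n)$.

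Denote the new schedules again by $u^n$. They satisfy the boundary conditions, converge to $u$, and use only $i,j$ on $I'$, and their cost $J$ has not increased. Up to a stretching by $1+o(1)$, each of their phases inside $I'$ begins with a phase of the original schedule in the same mode.

Let $A\subset I$ be a closed interval, and let $N_n$ be the larger of the numbers of $i$-phases and $j$-phases that meet $A$. Since the two modes alternate,

$$\limsup_{n\to\infty}\ell N_n\le\min\Big\{\frac{\nu(A)}{\sigma_{ij}},\ \frac1{\delta_i}\int_Au_i,\ \frac1{\delta_j}\int_Au_j\Big\},\tag{8}$$

where entries with a zero denominator are omitted.

*Step 2: a descent direction.* Let $h^n_{ij}$ be evaluated along $u^n$. It tends to zero uniformly on $I'$, whereas the envelopes $g_\pm$ of $I'$ stay away from zero on $I$. Lemma 5(i) therefore shows that $h^n_{ij}/\ell$ is bounded in $L^2(I)$.

Along a subsequence, $h^n_{ij}/\ell\rightharpoonup\psi$. Choose smooth $\psi_n\to\psi$ in $L^2(I)$ with $\ell\|\psi_n\|_{C^1}\to0$. With $K$ evaluated along $u$, and clipping on $I$, set

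$$v_n:=\frac{h^n_{ij}-\ell\psi_n}{K},\qquad w_n:=\operatorname{clip}v_n .$$

Then $v_n\to0$ uniformly. By (4), uniformly on $I$,

$$\dot v_n=u_j+o(1)\ \text{ on $i$-phases},\qquad\dot v_n=-u_i+o(1)\ \text{ on $j$-phases}.\tag{9}$$

Since $0<u_i,u_j<1$ on $I$, $w_n$ is a transfer for $u^n$ when $n$ is large. On each compact subset of the interior of $I$ it eventually equals $v_n$. Together with $|w_n|\le|v_n|$, this gives $w_n/\ell\rightharpoonup0$. Moreover,

$$\int_Iw_nh^n_{ij}=\int_IKw_nv_n+\ell\int_Iw_n\psi_n\ge\int_IKw_n^2-o(\ell^2).$$

Apply (2) and Note 1 at $u^n$, with these transfers on all the intervals $I$ at once. We obtain

$$J(u^n)-V_0\ge\sum_I\int_I\tfrac12Kw_n^2-o(\ell^2).\tag{10}$$

*Step 3: counting phases.* By (10), a subsequence of the measures $Kw_n^2\,dt/(2\ell^2)$ converges weakly to a measure $\omega$. Let $A$ be a closed interval in the interior of $I$, and let an underline denote the minimum over $A$.

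A monotone function whose slope has absolute value at least $c$ on an interval of length $d$ has squared integral at least $c^2d^3/12$ there. Apply this to $w_n$ on the intersection of each phase with $A$, using (9). Jensen's inequality, for each of the two modes, gives

$$\int_A\frac{Kw_n^2}{2\ell^2}\ge(1-o(1))\,\frac{\underline K\,\big(\underline u_j^2\,\underline u_i^3+\underline u_i^2\,\underline u_j^3\big)\,|A|^3}{24\,(\ell N_n)^2}.$$

Let $n\to\infty$ using (8), divide by $|A|$, and shrink $A$ to a point. By the differentiation theorem for measures, the density of the absolutely continuous part of $\omega$ is at least $\kappa\hat P^2/24$ a.e. on $I$. With (10), this proves the claim. □

**Theorem 2** (Exact asymptotic law)**.** *Let* (A₁)–(A₃) *hold, and also* (A₄) *if $\delta\ne0$. Then*

$$V(\ell)=V_0+\ell^2\min_u\mathcal E(u)+o(\ell^2),\tag{11}$$

*where the minimum is over the solutions of* (P2) *and is attained.*

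*Moreover, let $\ell_n\to0$, and let $u^n$ be feasible schedules for* (P1) *with objective value $V(\ell_n)+o(\ell_n^2)$. Every limit point $u$ of $(u^n)$ minimizes $\mathcal E$. Along a subsequence converging to $u$, the switching measures converge weakly to the measure with density $\sigma_{ij}/P^\star$ on $\Sigma$ and zero elsewhere.*

*Proof.* By Lemma 7, such schedules exist for every sequence $\ell_n\to0$. They satisfy $J(u^n)\le V_0+O(\ell_n^2)$, and their switching measures are bounded. Every subsequence therefore has a further subsequence to which Lemma 8 applies. Along it,

$$\liminf_{n\to\infty}\frac{V(\ell_n)-V_0}{\ell_n^2}\ge\int_\Sigma\frac{\kappa\hat P^2}{24}+\nu([0,T])\ge\int_\Sigma\Big(\frac{\kappa\hat P^2}{24}+\frac{\sigma_{ij}}{\hat P}\Big)\ge\mathcal E(u).$$

By Lemma 7, the upper limit is at most $\inf\mathcal E$. Hence (11) holds, $u$ minimizes $\mathcal E$, and all three inequalities are equalities. The last equality forces $\hat P=P^\star$ a.e. on $\Sigma$. The middle one then identifies $\nu$. □

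**Corollary 1** (Two-thirds law)**.** *Let* (A₁)–(A₃) *hold, with a uniform switching cost $\sigma=\ell^3$ and no dwell time. Put $\Lambda:=\min_u\int_0^T(\kappa/3)^{1/3}dt$, the minimum being over the relaxed solutions. Then:*

*(i) the optimal value is $V_0+\frac32\Lambda\sigma^{2/3}+o(\sigma^{2/3})$;*

*(ii) optimal schedules have $(\Lambda+o(1))\sigma^{-1/3}$ phases;*

*(iii) the least Mayer cost of a feasible schedule with at most $k$ phases is $V_0+(\frac12\Lambda^3+o(1))k^{-2}$ as $k\to\infty$.*

*In particular, for two modes, a given initial state and a free final state, these statements hold under* (A₁) *alone.*

*Proof.* Here $\sigma_{ij}=2$, so $2/P^\star=(\kappa/3)^{1/3}$ and $W=\frac32(\kappa/3)^{1/3}$. Theorem 2 gives (i) and (ii).

For (iii), take $\ell=\Lambda'/k$ with $\Lambda'>\Lambda$. The least Mayer cost is at least $V(\ell)-\ell^3k$. On the other hand, for large $k$, an optimal schedule for (P1) has at most $k$ phases and Mayer cost $V_0+(\frac12\Lambda+o(1))\ell^2$. The two bounds agree as $\Lambda'\to\Lambda$. □

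## 6 Examples

### 6.1 Lotka–Volterra Dynamics

Consider the fishing problem of [7], without its terminal box. The two modes correspond to $u=0$ and $u=1$ in

$$\dot x_1=x_1-x_1x_2-c_1x_1u,\qquad\dot x_2=x_1x_2-x_2-c_2x_2u,$$

with running cost $(x_1-1)^2+(x_2-1)^2$. In logarithmic coordinates the two vector fields differ by a constant, and $K$ is the second derivative of the Hamiltonian in that direction:

$$K=x_1x_2\,(c_1^2p_2-c_2^2p_1)+2c_1^2x_1(2x_1-1)+2c_2^2x_2(2x_2-1).$$

Corollary 1 applies with $\kappa=Ku^2(1-u)^2$. There is no need to verify uniqueness, the junction structure, or a second-order sufficient condition.

### 6.2 Three Modes without (A₃)

**Proposition 1.** *There is a three-mode problem satisfying* (A₁)–(A₂)*, with $\sigma_i=1$ and $\delta=0$, for which*

$$0=\liminf_{\ell\to0}\frac{V(\ell)-V_0}{\ell^2}<\limsup_{\ell\to0}\frac{V(\ell)-V_0}{\ell^2}.$$

*Proof.* Let $\omega_1,\omega_2,\omega_3\in\mathbb C$ be the cube roots of unity, and write $v\wedge\omega:=\operatorname{Im}(\bar v\omega)$. Put $\rho_k:=2^{-k^2}$. Take smooth functions $\chi,\tilde\chi$ with values in $[0,1]$ and supports in $[-1,1]$, such that $\chi(0)=1$ and $\tilde\chi=1$ on the support of $\chi$. The functions

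$$\psi(z):=\sum_k\rho_k\,\chi\big(10k^2(z-1/k)\big),\qquad\phi(z):=\sum_k\frac{\rho_k^2}{k^3}\,\tilde\chi\big(10k^2(z-1/k)\big)$$

are smooth, and the terms of each sum have disjoint supports.

The problem has two stages of unit length and starts from $z=0$, $v=0$. In the first stage, $\dot z=1$ in mode 1 and $\dot z=0$ otherwise. Any $z\in[0,1]$ can thus be selected with two phases. In the second stage, $z$ is frozen, $\dot v=\omega_i$, and the running cost is $(v\wedge\omega_i-\psi(z))^2$. The final cost is $\phi(z)+|v|^4$.

To join the stages smoothly, multiply the dynamics and running cost of each stage by a bump function of time, positive inside the stage and of integral one. This change of time does not affect the number of phases. All costs are non-negative and vanish for $z=0$, $v\equiv0$, so $V_0=0$.

For $\ell=\rho_k/k$, select $z=1/k$. Move to the centered equilateral triangle of inradius $\rho_k$ whose counterclockwise sides have directions $\omega_i$, and circulate along it. On the triangle, $v\wedge\dot v=\rho_k$. The objective is at most $\rho_k^2/k^3+C\rho_k^3+C\ell^3/\rho_k=O(\ell^2/k)$. Thus the lower limit is zero.

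Now take $\ell=\rho_k/k^2$. Either $\phi(z)\ge\rho_k^2/k^3=k\ell^2$, or $|\psi(z)|\le\rho_{k+1}=o(\ell)$. Only the second case needs an argument. Parametrize the second stage by $[0,1]$ and put $R:=|v(1)|$. We may assume $R\le1/2$, because of the final cost. Since $\omega_i^3=1$, every schedule satisfies

$$2(v\wedge\dot v)^2=|v|^2-\tfrac13\tfrac{d}{dt}\operatorname{Re}v^3 .$$

Also $\int_{1-R}^1|v|^2\ge R^3/3$, because $|\dot v|=1$. For a schedule with $N'$ phases, it follows that

$$2\int_0^1(v\wedge\dot v)^2\ge\int_0^{1/2}|v|^2\ge\frac1{96N'^2}.$$

The objective is therefore at least $1/(384N'^2)+\ell^3N'-o(\ell^2)$. This is at least $c\ell^2$, with $c>0$ independent of $N'$. □

### 6.3 Dwell Times without (A₄)

**Proposition 2.** *There is a two-mode problem satisfying* (A₁)–(A₃)*, with $\sigma_i=0$ and $\delta_i=1$, for which (11) fails.*

*Proof.* Construct a Cantor set in $[0,1]$ by removing, at step $k\ge1$, a central gap of length $4^{-k}/50$ from each of the $2^{k-1}$ remaining intervals. The gaps have total length $1/100$.

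Let $\bar z$ be the sum, over all gaps, of rescaled copies of a fixed smooth monotone step that rises by $\rho_k:=c\,2^{-k^2}$ across each gap of step $k$. Then $\bar z$ is smooth, $\bar z(0)=0$, and $0\le\bar z'<1$ for small $c$. Minimize $\int_0^1(z-\bar z)^2$ with $z(0)=0$ and $\dot z\in\{0,1\}$.

The unique relaxed solution is $z=\bar z$, and $K=2$. The function $W$ vanishes a.e. on the Cantor set and is at most $1/12$ on the gaps. Hence $\mathcal E\le1/1200$.

Take $\ell=2\rho_k$. A gap of step $k$ separates two intervals of that step, on which $\bar z$ stays within $o(\rho_k)$ of two levels that differ by $\rho_k$. Distinct resting values of a feasible trajectory differ by at least $2\rho_k$. So one of the two levels has no resting value within $\rho_k/3$. On the corresponding interval, $|z-\bar z|\ge\rho_k/4$, except during a time of at most $\rho_k$. Summing over the gaps of step $k$ gives $V(\ell)-V_0\ge0.49\,(\rho_k/4)^2>\ell^2/200$ for large $k$. □

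## 7 Conclusions

Under the stated assumptions, the relaxed solutions and their costates determine the leading term of the global optimal value of sparse switching times optimization, and the limiting distribution of its switching cost. If there are several relaxed solutions, only those minimizing $\mathcal E$ are limits of optimal schedules. Formula (6) also suggests how to choose the number of intervals and the initial guess for a local method.

Non-generic problems that mix three or more modes on a set of positive measure are not covered, and Proposition 1 shows that an exact law for them needs additional hypotheses. Inequality boundary conditions, state constraints, and the finer asymptotics when $\Lambda=0$ are also not treated here.
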